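# A Short Convergence Proof for the Predictor-Corrector Algorithm for Convex Quadratic Programming with Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Guo and Wu [1] for their predictor-corrector algorithm, with the same parameter range and the same constants. In each coordinate, the Newton equation prescribes the sum of two numbers whose product determines the new complementarity product. This observation yields one lemma on the duality gap, centrality and strict feasibility of a Newton step, and the predictor and corrector are two substitutions into it. For integer data of length $L$, fixed parameters and a starting point near the central path with gap at most $2^{O(L)}$, an optimal pair is obtained after $O(\sqrt nL)$ iterations and the usual rounding.

## 1. Introduction

Guo and Wu [1] adapted the predictor-corrector method of Mizuno, Todd and Ye [2] to convex quadratic programs with upper bounds. Their corrector is a step of Monteiro and Adler [3], so both halves of an iteration reduce the duality gap. Related methods for monotone complementarity problems are studied in [4, 5].

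The usual analysis of such methods, as in [1, 2] and [6, Chapter 5], rescales the Newton equation by square roots and estimates the product of the scaled directions. It then treats the predictor and corrector separately, and obtains positivity by continuity along the step. The recent analysis by Wu, Che, Braatz and Drgona [7] of a close variant follows this plan, with four lemmas and two continuity arguments. Short elementary proofs are available for other algorithms, namely a short-step method for linear programming [8] and a method with a modified Newton step [9].

Our proof does not estimate the directions. If $p$ is the vector of complementarity products and $t$ is the target of a Newton step, we compare both $t$ and the new products with the single vector $(p+t)^2/(4p)$. The bounds on the gap and on centrality both come from this comparison, and positivity comes from the equation behind it.

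The ingredients have precedents. Newton steps toward general targets were studied by Mizuno [10] and by Jansen, Roos, Terlaky and Vial [11]. The inequality $4ab\le(a+b)^2$, applied to scaled directions, underlies the product estimate of [2]. The sign argument for positivity appears in Mehlhorn and Saxena [8, Claim 5], and the rounding is of the kind used by Kojima, Mizuno and Yoshise [12]. The contribution here is to reduce the analysis of both steps to one short argument. No result from these papers is assumed.

Section 2 states the algorithm, Section 3 proves the theorem, and Section 4 compares the statement and proof with those of [1].

## 2. The Algorithm

Let $A\in R^{m\times n}$, $b\in R^m$ and $c,d\in R^n$, and let $Q\in R^{n\times n}$ be symmetric positive semi-definite. The problem is

$$(\mathrm{QP})\qquad \min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\quad x+z=d,\quad x,z\ge0 .$$

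Put $\nu=2n$. Products, quotients and inequalities of vectors are componentwise, $e\in R^\nu$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a point $\xi=(x,z,y,s,w)$ write

$$u=(x,z),\qquad v=(s,w),\qquad p=uv,\qquad \mu=e^Tp/\nu .$$

Primes, superscripts and arguments attached to $\xi$ carry over to these quantities. Let $F$ be the set of points with $u,v\ge0$ that satisfy

$$Ax=b,\qquad x+z=d,\qquad A^Ty+s-w-Qx=c. \tag{1}$$

A point of $F$ has duality gap $\nu\mu$, and it is an optimal primal-dual pair if $\mu=0$. Let $F^0$ consist of the points of $F$ with $u,v>0$, and set

$$N(\alpha)=\left\{\xi\in F^0:\ \|p-\mu e\|\le\frac{\alpha}{2}\mu\right\}.$$

Given $\xi\in F^0$ and $t\in R^\nu$, a *Newton point of $\xi$ for the target $t$* is a solution $\xi'$ of (1) with $v(u'-u)+u(v'-v)=t-p$. We use this equation in the form

$$uv'+u'v=p+t. \tag{2}$$

A Newton point always exists. Indeed, eliminating $z',s',w'$ leaves the optimality conditions for minimizing, subject to $Ax'=b$, a quadratic with the positive definite Hessian $Q+\operatorname{diag}(s/x+w/z)$.

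In this notation the algorithm of [1] is as follows.

**Initialization.** Choose $\alpha\in(0,1)$ and $\tau>0$ with

$$\frac{\alpha^2+\tau^2}{1-\alpha}\le\alpha\left(1-\frac{\tau}{\sqrt\nu}\right),\qquad \delta:=\frac{\tau}{\sqrt\nu}-\frac{\alpha^2+\tau^2}{4\nu(1-\alpha)}>0, \tag{3}$$

and take $\xi^0\in N(\alpha)$. For $k=0,1,\dots$ perform the next two steps.

**Predictor step.** Let $\xi'$ be a Newton point of $\xi^{2k}$ for the target $0$, and put $\xi(\theta)=\xi^{2k}+\theta(\xi'-\xi^{2k})$. Set

$$\theta^{2k}=\sup\{\theta:\ \xi(\theta)\in N(2\alpha)\},\qquad \xi^{2k+1}=\xi(\theta^{2k}).$$

Stop if $\xi^{2k+1}$ is optimal.

**Corrector step.** Let $\xi^{2k+2}$ be a Newton point of $\xi^{2k+1}$ for the target $(1-\tau/\sqrt\nu)\mu^{2k+1}e$.

In [1] the step length is written as a maximum. We shall see that the supremum is attained unless the predictor lands on an optimal pair.

## 3. Convergence Results

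The first lemma serves for both steps.

**Lemma 3.1.** *Let $\xi'$ be a Newton point of $\xi\in F^0$ for a target $t\in R^\nu$, and put*

$$\bar t=\frac{e^Tt}{\nu},\qquad B=\sum_{i=1}^{\nu}\frac{(t_i-p_i)^2}{4p_i}.$$

(a) *We have $\bar t\le\mu'\le\bar t+B/\nu$.*

(b) *If $t>0$ and $\|t-\bar te\|+2B\le\beta\bar t$ for some $\beta\in(0,1)$, then $\xi'\in N(2\beta)$.*

*Proof.* By (2), the numbers $u_iv_i'$ and $u_i'v_i$ have sum $p_i+t_i$ and product $p_ip_i'$. Hence $4p_ip_i'\le(p_i+t_i)^2$, that is,

$$p'\le h:=\frac{(p+t)^2}{4p}=t+\frac{(t-p)^2}{4p}.$$

By (2) and then (1),

$$e^T(p'-t)=(u'-u)^T(v'-v)=(x'-x)^TQ(x'-x)\ge0 .$$

Thus $e^Tt\le e^Tp'\le e^Th=e^Tt+B$, which is (a).

The vectors $h-p'$ and $h-t$ are therefore nonnegative with coordinate sums at most $B$, so each has norm at most $B$. Under the hypothesis of (b), the triangle inequality gives

$$\|p'-\bar te\|\le 2B+\|t-\bar te\|\le\beta\bar t .$$

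Since $\beta<1$, this forces $p'>0$. So $u_iv_i'$ and $u_i'v_i$ have positive sum and positive product, whence both are positive and $\xi'\in F^0$. Finally, $\mu'e$ is the multiple of $e$ nearest to $p'$, so $\|p'-\mu'e\|\le\beta\bar t\le\beta\mu'$. $\square$

The second lemma is the standard passage from a small gap to an exact solution. It is left implicit in [1], and we include it for completeness.

**Lemma 3.2.** *Suppose the data are integers of total encoding length $L$. There is a number $\Delta=2^{O(L)}$ such that every $\xi\in F$ with $\mu<(\nu\Delta)^{-2}$ can be rounded to an optimal pair by $O(m+n)$ Gaussian eliminations.*

*Proof.* Splitting $y=y^+-y^-$, describe $F$ by an integer system $M\zeta=g$, $\zeta\ge0$. Hadamard's inequality bounds the absolute values of the subdeterminants of $M$ by some $\Delta=2^{O(L)}$. From each pair $u_i,v_i$ select a variable of least value at $\xi$, and let the linear form $\ell$ be the sum of the selected variables. At $\xi$ we have $\ell\le\sum_i\sqrt{p_i}\le\nu\sqrt\mu<1/\Delta$.

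While the columns of $M$ in the support of $\zeta$ are dependent, take $r\ne0$ supported there with $Mr=0$. As $\ell$ has nonnegative coefficients, we can choose the sign of $r$ so that $\ell(r)\le0$ and $r$ has a negative entry. Move $\zeta$ along $r$ until another coordinate vanishes.

After at most $4n+2m$ moves the columns are independent. By Cramer's rule, every nonzero coordinate is then at least $1/\Delta$. Since still $\ell<1/\Delta$, all selected variables vanish, and so does the gap. $\square$

We can now prove the main theorem of [1].

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $\tau>0$ satisfy (3), and let $\xi^0\in N(\alpha)$. The algorithm is well defined. As long as it has not stopped at an optimal pair, $\xi^{2k}\in N(\alpha)$, $\xi^{2k+1}\in N(2\alpha)$, and*

(i) $\quad\displaystyle\theta^{2k}\ge\bar\theta:=\frac{\sqrt{\alpha^2+8n\alpha}-\alpha}{4n}=\Theta\!\left(\frac1{\sqrt n}\right),\qquad \delta=\Theta\!\left(\frac1{\sqrt n}\right);$

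(ii) $\quad\displaystyle\mu^{2k+2}\le\mu^0(1-\delta)^{k+1}\prod_{i=0}^k\left(1-\frac{\theta^{2i}}2\right)^2\le\mu^0(1-\delta)^{k+1}\prod_{i=0}^k\left(1-\frac{\theta^{2i}}2\right).$

*If the data are integers of length $L$ and $\mu^0\le2^{O(L)}$, then $O(\sqrt nL)$ iterations, followed by rounding, give an optimal primal-dual pair. In the order estimates, $\alpha$ and $\tau$ are fixed.*

*Proof.* *Predictor.* Let $\xi=\xi^{2k}\in N(\alpha)$. For every real $\theta$, the point $\xi(\theta)$ is a Newton point of $\xi$ for $t=(1-\theta)p$. Here $\bar t=(1-\theta)\mu$ and $B=\nu\theta^2\mu/4$, so Lemma 3.1(a) gives

$$\mu(\theta)\le(1-\theta/2)^2\mu . \tag{4}$$

The number $\bar\theta$ is the root in $(0,1)$ of $\nu\theta^2=\alpha(1-\theta)$. At $\theta=\bar\theta$ we therefore have $t>0$, $2B=\alpha\bar t/2$ and $\|t-\bar te\|\le\alpha\bar t/2$. Lemma 3.1(b) with $\beta=\alpha$ gives $\xi(\bar\theta)\in N(2\alpha)$, so $\theta^{2k}\ge\bar\theta$. Also $\theta^{2k}\le2$, because (2) gives $(2-\theta)p>0$ whenever $\xi(\theta)\in F^0$.

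The point $\xi^{2k+1}$ lies in the closure of $N(2\alpha)$, so it lies in $F$ and $p^{2k+1}\ge(1-\alpha)\mu^{2k+1}e$. It is thus optimal if $\mu^{2k+1}=0$, and belongs to $N(2\alpha)$ otherwise.

*Corrector.* Let $\xi=\xi^{2k+1}\in N(2\alpha)$. The target is $t=\bar te$, where $\bar t=(1-\tau/\sqrt\nu)\mu$ is positive by (3). Since $p\ge(1-\alpha)\mu e$ and $p-\mu e$ is orthogonal to $e$, condition (3) yields

$$4B\le\frac{\|p-\mu e\|^2+\tau^2\mu^2}{(1-\alpha)\mu}\le\frac{\alpha^2+\tau^2}{1-\alpha}\,\mu\le\alpha\bar t .$$

Lemma 3.1 with $\beta=\alpha/2$ gives $\xi^{2k+2}\in N(\alpha)$ and

$$\mu^{2k+2}\le\bar t+B/\nu\le(1-\delta)\mu^{2k+1}. \tag{5}$$

*Conclusion.* By induction the iterates lie in the stated neighbourhoods, and (ii) follows from (4), (5) and $0\le\theta^{2i}\le2$. The equation for $\bar\theta$ gives $\bar\theta\le\sqrt{\alpha/\nu}<3/4$, and then $\bar\theta\ge\frac12\sqrt{\alpha/\nu}$. By (3), the quantity $\sqrt\nu\,\delta$ is positive, increases with $\nu$, and is less than $\tau$. This proves (i).

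Finally, (i) and (ii) give $\mu^{2k}\le\mu^0\exp(-k\bar\theta)$. Unless the algorithm has already stopped, Lemma 3.2 applies as soon as $k>\bar\theta^{-1}\ln(\nu^2\Delta^2\mu^0)$. For $\mu^0\le2^{O(L)}$ this takes $O(\sqrt nL)$ iterations. $\square$

## 4. Final Remarks

The product in [1, Theorem 3.1(ii)] is printed with $\theta^{2k}$ in every factor, an evident misprint for $\theta^{2i}$. That paper does not define $L$ or give a stopping rule. Since points of $F^0$ have positive gap, we have read its termination statement in the usual way, with integer data, a bounded initial gap and a final rounding. For an arbitrary $\xi^0\in N(\alpha)$, the proof gives $O(\sqrt n\,(L+\ln(1+\mu^0)))$ iterations.

Lemma 3.1 and its two substitutions replace Lemmas 3.1–3.4 of [1], including the positivity lemma stated there without proof. They use no square-root scaling, no division of the coordinates by sign, and no estimate at intermediate points of a step. They also show that the formula for $\bar\theta$ and the first condition in (3) have the same origin: each ensures $4B\le\alpha\bar t$ for the corresponding target.

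The shorter argument loses nothing in the constants. The nonnegative vectors $h-p'$ and $h-t$ have a nonnegative inner product, so in fact $\|p'-t\|\le\sqrt2\,B$. This is the sharper product estimate of [2] and [7, Lemma 1]. The bound $2B$ is enough for Theorem 3.1.

## References

[1] T. Guo and S. Wu, Predictor-corrector algorithm for convex quadratic programming with upper bounds, *Journal of Computational Mathematics*, 13 (1995), 161–171.

[2] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Mathematics of Operations Research*, 18 (1993), 964–981.

[3] R. D. C. Monteiro and I. Adler, Interior path following primal-dual algorithms. Part II: Convex quadratic programming, *Mathematical Programming*, 44 (1989), 43–66.

[4] Y. Ye and K. Anstreicher, On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP, *Mathematical Programming*, 62 (1993), 537–551.

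[5] J. Ji, F. A. Potra and S. Huang, Predictor-corrector method for linear complementarity problems with polynomial complexity and superlinear convergence, *Journal of Optimization Theory and Applications*, 85 (1995), 187–199.

[6] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[7] L. Wu, Y. Che, R. D. Braatz and J. Drgona, A time-certified predictor-corrector IPM algorithm for Box-QP, arXiv:2510.04467, 2025.

[8] K. Mehlhorn and S. Saxena, A still simpler way of introducing the interior-point method for linear programming, arXiv:1510.03339, 2015.

[9] H. Ma, L. A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[10] S. Mizuno, A new polynomial time method for a linear complementarity problem, *Mathematical Programming*, 56 (1992), 31–43.

[11] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Annals of Operations Research*, 62 (1996), 197–231.

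[12] M. Kojima, S. Mizuno and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Mathematical Programming*, 44 (1989), 1–26.
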